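\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\KL}{D_{KL}}

\title{Exact Hierarchical Representations of High-Dimensional Data\\ with Two Binary Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchy of latent factors gives a lower bound on the total correlation of its inputs, with one term for each layer. We strengthen this bound, due to Ver Steeg and Galstyan, to an exact variational formula. For every distribution on $n$ bits, equality is attained by two layers of $n+9$ and $n+6$ binary factors. The chain rule uses $n-1$ layers and $n(n-1)/2$ factors for the same purpose. Our size is optimal up to an additive constant, since some distributions need $2n-4$ factors at any depth. The second layer cannot be removed: in the worst case, one layer needs exactly $2^{n-1}-1$ factors for equality, and $2^{\Omega(\sqrt n)}$ factors to come within $2^{-n}$. Any autoregressive model can also be converted efficiently into two binary layers whose bound is at least as good as the one given by the model's likelihood.
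\end{abstract}

How large must a representation be to account for all the dependence in high-dimensional data? Ver Steeg and Galstyan~\cite{source} gave a way to measure what a representation accounts for. Their main theorem says that if each layer consists of separately sampled functions of the layer below, then the contributions of the layers sum to at most the total correlation~\cite{watanabe} of the data. This is the basis for hierarchical Correlation Explanation (CorEx)~\cite{corex}. The bound is trivially tight if one factor has enough states to copy the whole input. For binary factors, which are the usual choice, the theorem does not say how good the bound can be. Its companion upper bound certifies equality only when each layer can be recovered from the one above.

Later work has clarified the gap. Gao et al.~\cite{gao} wrote it as a sum of conditional total correlations and related it to variational auto-encoders. The information sieve~\cite{sieve} gives an exact decomposition, but with a remainder term and with alphabets that may grow. The chain rule closes the gap by removing one variable per layer, and the same idea shows that auto-encoders with $n$ stochastic layers include autoregressive models~\cite{child}. Similar sums of conditional total correlations govern discrete diffusion models, in which the encoder is fixed noise. For masking, error $\epsilon$ is reached in $O((1+TC(X)/\epsilon)\log n)$ steps~\cite{ccl}; see~\cite{dhw,cw} for further developments. In the negative direction, a strictly positive joint distribution of two binary layers whose two conditionals both factorize must be a restricted Boltzmann machine~\cite{ssf}. We know of no earlier construction that closes the gap for all distributions with a bounded number of binary layers of polynomial width.

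We show that two layers of width $n+O(1)$ close it, and we prove matching lower bounds. The construction borrows from random number generation. It splits probabilities into powers of two~\cite{ky,hh}, pads with random bits as in homophonic coding~\cite{jkm}, and lets outcomes share a cell as in the alias method~\cite{walker}. It also uses Gray codes, as do the approximation theorems for exponentially deep belief networks~\cite{lrb,ma}. The new step is to move the fractional parts of arbitrary real probabilities along a path in the hypercube, in such a way that the conditional distributions factorize in both directions.

Sec.~\ref{sec:background} recalls the hierarchical bound, and Sec.~\ref{sec:results} states our theorems. Sec.~\ref{sec:construct} builds the representation and Sec.~\ref{sec:complexity} gives an efficient variant. Examples follow in Sec.~\ref{sec:examples} and open questions in Sec.~\ref{sec:conclusion}. The longer proofs are in the supplementary material.

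\section{Background}\label{sec:background}

We follow the notation of~\cite{source} and use standard facts from~\cite{cover}. The data are $X=(X_1,\ldots,X_n)$ with $n\geq2$, and information is measured in nats. All latent factors take finitely many values. The total correlation is
\[
TC(X)\equiv \KL\Big(p(x)\,\Big\|\,\prod_i p(x_i)\Big).
\]
It is the smallest divergence from $p$ to a product distribution. We write $TC(X|Y)$ for the average total correlation of $p(x|y)$. The correlation explained by $Y$ is
\[
TC(X;Y)\equiv\sum_i I(X_i:Y)-I(X:Y),
\]
and it satisfies $TC(X)=TC(X;Y)+TC(X|Y)$.

A vector $Y=(Y_1,\ldots,Y_m)$ is a \emph{representation} of $X$ if the encoder factorizes as $p(y|x)=\prod_jp(y_j|x)$. In that case~\cite[Thm.~2.1]{source},
\[
TC_L(X;Y)\equiv\sum_i I(Y:X_i)-\sum_j I(Y_j:X)=TC(X;Y)-TC(Y).
\]
A \emph{hierarchical representation}, or hierarchy, is a Markov chain $X=Y^0,Y^1,\ldots,Y^r$ in which $Y^k$ is a representation of $Y^{k-1}$ with $m_k$ factors. The bound that we improve is~\cite[Thm.~2.3]{source}
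\begin{equation}\label{eq:source}
TC(X)\ \geq\ B(Y^{1:r})\equiv\sum_{k=1}^r TC_L(Y^{k-1};Y^k).
\end{equation}
As observed in~\cite{gao}, the sum telescopes:
\begin{equation}\label{eq:telescope}
B(Y^{1:r})=TC(X;Y^1)-\sum_{k=2}^r TC(Y^{k-1}|Y^k)-TC(Y^r).
\end{equation}

\section{Exact Representations and Information}\label{sec:results}

\begin{definition}
A hierarchy is \emph{binary} if every latent factor is a bit. For finite-valued $X$, it is \emph{exact} if equality holds in Eq.~\ref{eq:source}.
\end{definition}

By Eq.~\ref{eq:telescope}, exactness means that $p(y^r)$ and all the decoders $p(y^{k-1}|y^k)$, $k=1,\ldots,r$, are product distributions.

\begin{theorem}\label{thm:main}
\emph{Exact Hierarchical Decomposition of $TC(X)$}

For every distribution of $X$ on $\{0,1\}^n$,
\begin{equation}\label{eq:main}
TC(X)=\max_{Y^1,Y^2}\ \big[\,TC_L(X;Y^1)+TC_L(Y^1;Y^2)\,\big],
\end{equation}
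where the maximum is over binary hierarchies with $m_1=n+9$ and $m_2=n+6$.

More generally, let $X$ have any domain and let $Z$ be a function of $X$ with at most $2^b$ values, for an integer $b\geq1$. Then some binary hierarchy with $m_1=b+10$ and $m_2=b+7$ has $B(Y^{1:2})=TC(X;Z)$.
\end{theorem}
\begin{proof} See Sec.~\ref{sec:construct}. \end{proof}

The widths do not depend on how small the probabilities are, or on whether they are rational. In applications the first layer is often much narrower than the data. The theorem then determines the value of all further depth.

\begin{corollary}\label{cor:three}
Let $X$ have any domain, and let $Y^1$ be a representation with $m$ binary factors. The largest bound given by any hierarchy that starts with $Y^1$ is $TC(X;Y^1)$. It is attained by adding two binary layers of widths $m+9$ and $m+6$.
\end{corollary}
Eq.~\ref{eq:telescope} shows that no hierarchy does better, and Eq.~\ref{eq:main} applied to $Y^1$ supplies the two layers. (If $m=1$, constant layers will do.) Next we show that the encoders need not be fitted to the true distribution.

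\begin{theorem}\label{thm:model}
\emph{Two-Sided Bounds from a Model}

For every distribution $q$ on $\{0,1\}^n$ there are binary encoders of widths $n+9$ and $n+6$, depending only on $q$, such that for every data distribution $p$,
\begin{equation}\label{eq:model}
B(Y^{1:2})\ \leq\ TC(X)\ \leq\ B(Y^{1:2})+\KL(p\|q).
\end{equation}
\end{theorem}
\begin{proof} See Sec.~\ref{sec:bridges}. \end{proof}

Equivalently, $B(Y^{1:2})\geq\sum_iH(X_i)+\mathbb E_p\log q(X)$. So two binary layers match, on all data at once, every bound obtained from a model's log-likelihood or from a lower bound on it. This includes the variational bounds of~\cite{gao} at any depth.

\begin{theorem}\label{thm:size}
\emph{Lower Bounds on the Size of Exact Representations}

(i) For a nonempty open set of distributions on $\{0,1\}^n$, every exact binary hierarchy satisfies
\[
m_1\geq n-1,\qquad m_1\geq2^{n-1}-1\ \text{ if } r=1,\qquad m_1+m_2\geq 2n-4\ \text{ if } r\geq2 .
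\]
(ii) For Lebesgue almost every distribution on $\{0,1\}^n$, every exact binary hierarchy has $m_1\geq n-2$. If each $Y^k$ is a function of $Y^{k-1}$, then $r\geq n-1$. If each $Y^{k-1}$ is a function of $Y^k$, then $m_r\geq2^n-1$.
\end{theorem}
\begin{proof} See Sec.~\ref{app:size}. \end{proof}

Part (ii) says that a small, shallow, exact hierarchy must be noisy in both directions. In particular, the tightness criterion of~\cite{source}, perfect prediction of each layer from the next, cannot detect one.

\begin{corollary}\label{cor:width}
Let $m^*(n,r)$ be the least width such that every distribution on $n$ bits has an exact binary hierarchy with at most $r$ layers of at most that width. Then $m^*(n,1)=2^{n-1}-1$, and for $r\geq2$,
\[
n-1\leq m^*(n,r)\leq\max\{n-1,\ n+11-r\}.
\]
In particular, $m^*(n,r)=n-1$ for all $r\geq12$.
\end{corollary}
\begin{proof}
The lower bounds come from Thm.~\ref{thm:size}. For $r=1$, generate $X_{1:n-1}$ from $2^{n-1}-1$ independent bits $Y$ by stick breaking (Sec.~\ref{sec:bridges}), and then generate $X_n$ from $X_{1:n-1}$. The distributions $p(y)$, $p(y|x)$ and $p(x|y)$ are all products. For $r\geq2$, let each of the first $d=\min\{r-2,10\}$ layers delete one bit, which makes its decoder a product. Stop if only one bit remains. Otherwise apply Thm.~\ref{thm:main} to the remaining $n-d$ bits.
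\end{proof}

\paragraph{Approximate equality}
A gap of $\log2$ is easy to achieve with one layer. Let $Y$ be a Huffman codeword for $X$, padded to a fixed length with fair bits. Then $TC(X|Y)=0$, and $TC(Y)$ is at most the redundancy of the code. The second layer matters at finer accuracy.

\begin{theorem}\label{thm:one}
\emph{Gap of a Single Layer}

If $1\leq m\leq2^{n-3}$, there is a distribution on $\{0,1\}^n$ for which every representation with at most $m$ binary factors satisfies
\[
TC(X)-TC_L(X;Y)\ >\ 2^{-24(\log_2 32m)^2}.
\]
\end{theorem}
\begin{proof} See Sec.~\ref{app:one}. \end{proof}

Thus a single layer needs $2^{\Omega(\sqrt n)}$ factors to guarantee a gap of $2^{-n}$.

\section{Constructing Exact Representations}\label{sec:construct}

\subsection{Bridges to Uniform Bits}\label{sec:bridges}

\begin{definition}
A \emph{bridge} for a distribution $q$ is a triple $(Z,Y,W)$, with $Z\sim q$ and with $Y,W$ vectors of bits, such that
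\begin{itemize}\itemsep0pt
\item[(a)] $Z$ is a function of $Y$, and the law of $Y$ given $Z$ is a product;
\item[(b)] the law of $W$ given $Y$ and the law of $Y$ given $W$ are products;
\item[(c)] $W$ is uniform.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:bridge}
Every distribution on at most $2^b$ points has a bridge in which $Y$ has $b+10$ bits and $W$ has $b+7$ bits.
\end{theorem}
We first deduce Thms.~\ref{thm:main} and~\ref{thm:model}.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Take a bridge for the law of $Z$. Draw $Y^1=Y$ given $Z$, and then $Y^2=W$ given $Y$. By (a) and (b) this is a hierarchy. Since $X\to Z\to Y$ is Markov and $Y$ determines $Z$, we have $I(X_i:Y)=I(X_i:Z)$ and $I(X:Y)=I(X:Z)$. Also $TC(Y|W)=TC(W)=0$. Eq.~\ref{eq:telescope} now gives $B=TC(X;Z)$. For Eq.~\ref{eq:main}, choose $Z=X_{1:n-1}$, so that $b=n-1$ and $TC(X|Z)=0$, and use Eq.~\ref{eq:source}.
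\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:model}]
Use the encoders just constructed for $q$, with arbitrary product distributions on inputs of $q$-probability zero. We may assume $\KL(p\|q)<\infty$. Under $p$, it is still true that $Y$ determines $Z$, so $TC(X|Y)=0$. Because $q(w)$ and $q(y|w)$ are products, the chain rule for divergence gives
\[
TC(X)-B=TC(Y|W)+TC(W)\leq\KL(p_{YW}\|q_{YW})=\KL(p_Z\|q_Z)\leq\KL(p\|q).\qedhere
\]
\end{proof}

The proof of Thm.~\ref{thm:bridge} uses three standard devices. A \emph{subcube} is a set of strings obtained by fixing some coordinates.

\paragraph{Stick breaking}
Given probabilities $\lambda_0,\ldots,\lambda_d$ that sum to one, draw independent bits $t_1,\ldots,t_d$ with $\Pr(t_j=1)=\lambda_j/(\lambda_0+\lambda_j+\cdots+\lambda_d)$, where $0/0=0$. Let $J$ be the first index with $t_j=1$, or $J=0$ if there is none. Then $\Pr(J=j)=\lambda_j$. Each event $\{J=j\}$ is a subcube, so the bits remain independent given $J$.

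\paragraph{Mixing}
If two product distributions have the same marginals in all coordinates but one, then every mixture of them is a product.

\paragraph{Gray codes}
The map $G(i)=i\oplus\lfloor i/2\rfloor$ is a bijection from $\{0,\ldots,2^d-1\}$ to $\{0,1\}^d$, and $G(i)$ and $G(i+1)$ differ in one bit. It maps the \emph{aligned block} of integers $[2^\kappa u,2^\kappa(u+1))$ onto the subcube whose first $d-\kappa$ bits are $G(u)$. Blocks whose lengths are non-increasing powers of two are aligned when laid end to end, either upward from $0$ or downward from $2^d$.

\subsection{The First Layer}

Discard values of probability zero. Put $M=2^{b+7}$, and call $M$ times the probability of an event its \emph{mass}. A value $z$ has mass $\mu(z)=Mq(z)$. It is \emph{heavy} if $\mu(z)\geq28$ and \emph{light} otherwise. There are unique decompositions
\begin{align}
\mu(z)&=2^{\kappa(z)}\big(14+\ell(z)+\theta(z)\big), &&\kappa\in\{1,2,\ldots\},\ \ \ell\in\{0,\ldots,13\},\ \ \theta\in[0,1) &&\text{(heavy)},\label{eq:heavy}\\
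\mu(z)&=\ell(z)+h(z), &&\ell\in\{0,2,\ldots,26\},\ \ h\in[0,2) &&\text{(light)}.\label{eq:light}
\end{align}
In both cases $\ell$ has at most three ones in binary. Write $\ell=\ell_1+\ell_2+\ell_3$, with each term in $\{0,1,2,4,8,16\}$.

List the heavy values in order of non-increasing $\kappa$. Give them consecutive blocks of $2^{\kappa(z)}$ \emph{addresses}, starting at $0$. The blocks are aligned and have even length. Let $2R$ be the number of addresses used, so that $2R\leq M/14<2^{b+4}$. For $0\leq j<R$, the \emph{pair} of addresses $2j,2j+1$ belongs to a single heavy value, whose $\theta$ we call $\theta_j$.

Suppose there are $\nu$ light values. Some value has mass at least $128$, so $\nu+1\leq2^b$. Each pair accounts for mass less than $56$. Hence
\[
128(\nu+1)\leq M<56R+28\nu,
\]
which implies $R\geq\nu+3$. We can therefore assign distinct indices $j(z)\in\{1,\ldots,R-3\}$ to the light values. Put $h_{j(z)}=h(z)$, and $h_j=0$ for all other $j$. Summing Eqs.~\ref{eq:heavy} and~\ref{eq:light} over $z$ shows that
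\begin{equation}\label{eq:even}
\sum_{j=0}^{R-1}(2\theta_j+h_j)\quad\text{is an even integer.}
\end{equation}

The first layer is
\[
Y=\big(G(i),\ \rho,\ \sigma,\ \xi,\ t_1,t_2,t_3\big).
\]
It has $b+4$ bits for the address $i$ and six further bits. The flag $\sigma$ is $0$ for heavy values and $1$ for light values. The bit $\xi$ is always an independent coin with $\Pr(\xi=1)=1/3$. The stick-breaking bits $t_1,t_2,t_3$ define $J\in\{0,1,2,3\}$. We call $(i,\rho)$ a \emph{site}. Two sites are \emph{adjacent} if their strings $(G(i),\rho)$ differ in one bit.

Given a heavy value $z$, choose the following independently. The address is uniform on the block of $z$. The bit $\rho$ equals $1$ with probability $6/(14+\theta)$. The stick-breaking bits give $J=0,1,2,3$ probabilities proportional to $14+\theta,\ell_1,\ell_2,\ell_3$. This is a product distribution, since $G$ maps the block onto a subcube. On the event $\{\sigma=0,J=0\}$, the masses of the sites are
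\begin{equation}\label{eq:weights}
\omega(i,0)=8+\theta_{\lfloor i/2\rfloor},\qquad \omega(i,1)=6\qquad(0\leq i<2R).
\end{equation}

\subsection{Carrying the Fractional Parts}

We will cut these masses into cells of mass $8$ while walking through the sites. Each site $(i,0)$ leaves a small excess, which we carry forward, and each light value adds to it. A site $(i,1)$ reduces the carry by $2$. We are free to skip such a site because its mass is an integer. This choice keeps the carry bounded, although the encoder treats all the addresses of a heavy value alike.

\begin{lemma}\label{lem:carry}
\emph{Bounded Carry}

There is a sequence of distinct sites $v_1,\ldots,v_K$, each adjacent to the next, with the following properties. It contains every site $(i,0)$, and $(2j,0)$ comes immediately after $(2j-1,0)$ for $1\leq j<R$. Put $e_u=h_j$ if $v_u=(2j,0)$, and $e_u=0$ otherwise. Then the carries defined by
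\begin{equation}\label{eq:carry}
c_0=0,\qquad c_u=c_{u-1}+e_u+\omega(v_u)-8
\end{equation}
satisfy $0\leq c_{u-1}\leq8-e_u$ for $1\leq u\leq K$, and $c_K=0$.
\end{lemma}
\begin{proof} See Sec.~\ref{app:carry}. \end{proof}

Let $E_u$ be the distribution on sites that gives probability $c_{u-1}/(8-e_u)$ to $v_{u-1}$ and the rest to $v_u$. Thus $E_1$ is concentrated on $v_1$. By adjacency, each $E_u$ is a product distribution on the bits $(G(i),\rho)$.

We can now encode a light value $z$. Let $u$ satisfy $v_u=(2j(z),0)$. Draw the site from $E_u$, and independently give $J=0,1,2,3$ probabilities proportional to $h,\ell_1,\ell_2,\ell_3$. This is again a product. Its addresses lie in $\{2j(z)-1,2j(z)\}$, and these sets are disjoint for different light values. So $\sigma$ and $i$ determine $Z$, and property (a) holds.

\subsection{The Second Layer}

We write the measure $Mp(y)$ as a sum of \emph{pieces} of three kinds, omitting any of mass zero.
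\begin{enumerate}
\item For each $z$ and each $j\in\{1,2,3\}$, take the restriction to $\{Z=z,J=j\}$. Its mass is $2^{\kappa(z)}\ell_j(z)$ if $z$ is heavy and $\ell_j(z)$ if $z$ is light.
\item For each site $(i,1)$ that the walk skips, take each of the two points at that site with $\sigma=0$ and $J=0$. They differ in $\xi$, and their masses are $4$ and $2$.
\item For $1\leq u\leq K$, take \emph{cell} $u$. This is $8$ times the product distribution in which the site has law $E_u$, $\Pr(\sigma=1)=e_u/8$, $\Pr(\xi=1)=1/3$, and $t_1=t_2=t_3=0$.
\end{enumerate}
We check that the cells account for everything the first two kinds leave out. On $\{\sigma=1,J=0\}$, cell $u$ has mass $e_u$ and site distribution $E_u$. This is exactly the contribution of the light value attached to it, if there is one. On $\{\sigma=0,J=0\}$, the site $v_u$ receives mass $8-e_u-c_{u-1}$ from cell $u$ and mass $c_u$ from cell $u+1$. The total is $\omega(v_u)$ by Eq.~\ref{eq:carry}. This also holds for $u=K$, because $c_K=0$. The coin $\xi$ has the required law throughout.

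Every piece is a multiple of a product distribution, and its mass is one of $1,2,4,\ldots$. The masses sum to $M$. Give cell $u$ the block of integers $[8(u-1),8u)$. Give every other piece a block whose length is its mass, working downward from $M$ in non-increasing order of mass. These blocks are aligned and partition $[0,M)$, so their Gray code images partition $\{0,1\}^{b+7}$ into subcubes.

Let $W$ be uniform on $\{0,1\}^{b+7}$. Given $W$, draw $Y$ from the normalized piece whose subcube contains $W$. Then $Y$ has the right marginal and $p(y|w)$ is a product.

It remains to check $p(w|y)$. As a function of $w$, it is constant on the subcube of each piece. If $y$ lies in the support of just one piece, then $p(w|y)$ is uniform on a subcube. Otherwise $y$ has $\sigma=0$, $J=0$ and site $v_u$, and it lies only in cells $u$ and $u+1$. Their subcubes have three free bits and the prefixes $G(u-1)$ and $G(u)$, which differ in one bit. So $p(w|y)$ is a product by the mixing rule. This proves (b) and (c), and with them Thm.~\ref{thm:bridge}.\qed

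\section{Complexity and Implementation}\label{sec:complexity}

The construction above reads the whole probability table of $Z$. If the model is given by its conditionals $q(x_i|x_{1:i-1})$, we can avoid the table at some cost in width.

\begin{theorem}\label{thm:auto}
\emph{Two Layers from an Autoregressive Model}

Let $L$ be an integer with $q(x)\geq2^{-L}$ for all $x\in\{0,1\}^n$. There are binary encoders of widths $m_1=n+2L+1$ and $m_2=L$ that satisfy Eq.~\ref{eq:model} for every $p$. On any input, each encoder's probabilities can be computed from $n$ conditionals of $q$ with $O(n+L)$ exact arithmetic operations, counting rounding and comparison.
\end{theorem}
\begin{proof} See Sec.~\ref{app:auto}. \end{proof}

\paragraph{Small probabilities}
If the conditionals are bounded below by a constant, then $L=O(n)$. For any other model, we can use $(1-\epsilon)q+\epsilon2^{-n}$ instead. This gives $L=n+\lceil\log_2(1/\epsilon)\rceil$ and adds at most $-\log(1-\epsilon)$ to the gap.

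\paragraph{Learning}
Our theorems concern the general class of representations defined in~\cite{source}. We do not claim that greedy, bottom-up optimization finds these encoders, or that they have the log-linear form used in the CorEx algorithm. Nor do the results apply to diffusion models, whose encoders are prescribed. Thm.~\ref{thm:model} leaves the statistical task of learning $q$ unchanged.

\section{Examples}\label{sec:examples}

\paragraph{A small bridge}
Take $q=(0.98,0.02)$, so that $b=1$ and $M=256$. The masses are $250.88=16(14+1+0.68)$ and $5.12=4+1.12$. There are $R=8$ pairs. Give the light value the index $1$. The walk of Sec.~\ref{app:carry} takes detours at pairs $2$ and $5$, and it leaves pairs $0,\ldots,7$ with the carries
\[
1.36,\quad 3.84,\quad 1.20,\quad 2.56,\quad 3.92,\quad 1.28,\quad 2.64,\quad 4.00 .
\]
Two last sites remove the final carry. There are $22$ cells, ten skipped sites, and two pieces of the first kind. Their masses add to $22\cdot8+10\cdot6+16+4=256$.

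\paragraph{One hundred variables}
For $n=100$, the worst-case sizes of exact binary hierarchies compare as follows.
\begin{center}
\begin{tabular}{lcc}
 & Layers & Factors\\ \hline
Best single layer & $1$ & $2^{99}-1$\\
Chain rule & $99$ & $4950$\\
Thm.~\ref{thm:main} & $2$ & $215$\\
Lower bound, Thm.~\ref{thm:size} & any & $196$
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:conclusion}

The hierarchical bound on total correlation becomes an identity when it is maximized over two binary layers, each only a constant wider than the data. The total number of factors is optimal up to an additive constant. The optimal width is now known exactly for one layer and for twelve or more layers, and to within ten factors in between.

We have not optimized the constants, and the exact value of $m^*(n,2)$ is open. We do not know whether the gap in Thm.~\ref{thm:one} can be raised to an inverse polynomial in $m$, or whether the efficient construction can keep exact equality at width $n+O(1)$. It also remains to find out what depth and width are needed when the encoders must be log-linear.

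\clearpage
\appendix
\section*{Supplementary Material}

\section{Proof of Lemma~\ref{lem:carry}}\label{app:carry}

Visit the pairs $j=0,\ldots,R-1$ in order, entering pair $j$ at $(2j,0)$ and leaving it at $(2j+1,0)$. If $j\leq R-3$ and the carry after $(2j,0)$ is at least $4$, take the \emph{detour}
\[
(2j,0)\to(2j,1)\to(2j+1,1)\to(2j+1,0).
\]
Otherwise go directly. Consecutive sites are adjacent and no site is repeated.

Suppose that $j\leq R-3$ and the carry on entering pair $j$ is in $[0,5)$, as it is for $j=0$. Then it is less than $8-h_j$, as required. The site $(2j,0)$ adds $h_j+\theta_j<3$, so the carry is now in $[0,8)$. A detour subtracts $2$ twice, and is taken exactly when the carry is at least $4$. So the carry stays non-negative, and it is less than $4$ just before $(2j+1,0)$. That site adds $\theta_j<1$, and we leave with a carry in $[0,5)$.

The last two pairs have $h_j=0$ and no detours. Each of their four sites adds an amount in $[0,1)$, so the carry rises to some $c^*<9$. If there were $D$ detours, then
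\[
c^*=\sum_j(2\theta_j+h_j)-4D .
\]
By Eq.~\ref{eq:even}, $c^*\in\{0,2,4,6,8\}$. Finish by visiting the first $c^*/2$ of the sites
\[
(2R-1,1),\quad(2R-2,1),\quad(2R-3,1),\quad(2R-4,1).
\]
None of them has been used, and each is adjacent to the site before it. Each lowers the carry by $2$. Over the last two pairs and these final sites, $e_u=0$ and the carry stays in $[0,8]$. It ends at $0$.\qed

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

When a joint distribution is strictly positive, factorization of both conditionals leaves only the parameters of a restricted Boltzmann machine~\cite{ssf}. Zeros allow exponentially many parameters. We show that their number is still at most of the order of the square root of the number of joint states.

\begin{lemma}\label{lem:dim}
Consider all pairs $(U,V)$ on $\{0,1\}^a\times\{0,1\}^c$ for which $p(u|v)$ and $p(v|u)$ are products. If $N>\frac94\,2^{(a+c)/2}$, then the laws on $N$ points of functions of such pairs form a null set in the simplex.
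\end{lemma}
\begin{proof}
Fix the support $\Sigma$ of $(U,V)$. Each nonempty section $\{u:(u,v)\in\Sigma\}$ is a subcube, of dimension $d(v)$ say. Likewise each nonempty section $\{v:(u,v)\in\Sigma\}$ is a subcube, of dimension $d'(u)$. The function $\log p$ belongs to the linear space $\mathcal L$ of functions on $\Sigma$ that are affine on every section.

Choose an origin $(u^\circ,v^\circ)$ in the full cube. Call $(u,v)\in\Sigma$ a \emph{corner} if, in each of the two sections through it, it differs from the origin in at most one free coordinate. Suppose a point $x\in\Sigma$ is not a corner. Then it differs from the origin in two free coordinates $i,j$ of one section. Writing superscripts for bit flips, every $\phi\in\mathcal L$ satisfies
\[
\phi(x)=\phi(x^i)+\phi(x^j)-\phi(x^{ij}).
\]
The three points on the right lie in $\Sigma$ and are closer to the origin. By induction on Hamming distance, $\phi$ is determined by its values at the corners.

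Now choose the origin uniformly at random, and put $g(d)=(d+1)2^{-d}$. The point $(u,v)$ is a corner with probability $g(d(v))\,g(d'(u))$. Since $(d+1)^22^{-d}\leq9/4$ for every integer $d\geq0$,
\[
\sum_{(u,v)\in\Sigma}g(d(v))^2\leq\tfrac94\,2^c,\qquad
\sum_{(u,v)\in\Sigma}g(d'(u))^2\leq\tfrac94\,2^a .
\]
By Cauchy--Schwarz, the expected number of corners is at most $\frac94\,2^{(a+c)/2}$. Hence $\dim\mathcal L<N$.

For a fixed function of $(u,v)$, pushing forward the unnormalized measure $e^\phi$ defines a smooth map $\mathcal L\to\mathbb R^N$. Its image is null. The image is also a cone, because $\mathcal L$ contains the constants, so it meets the simplex in a null set. There are only finitely many supports and functions.
\end{proof}

\paragraph{Part (i)}
First let $p$ have as its support the $N=2^{n-1}$ strings of even parity. A product distribution supported on even strings is a point mass. So $TC(X|Y^1)=0$ forces $X$ to be a function of $Y^1$, and $m_1\geq n-1$.

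If also $TC(Y^1)=0$, then $p$ lies in one of finitely many polynomial images of $[0,1]^{m_1}$. For almost every such $p$, this requires $m_1\geq N-1$. If instead there is a second layer with $TC(Y^1|Y^2)=0$, then Lemma~\ref{lem:dim} applies to $(Y^1,Y^2)$. For almost every such $p$, it gives
\[
m_1+m_2\geq2(n-1)-2\log_2\tfrac94>2n-5 .
\]

Fix a $p$ outside these null sets. The three arguments exclude finitely many choices of $m_1$ or of $(m_1,m_2)$. For each choice, the vanishing conditions just used define a closed subset of the compact space of data distributions and encoders for those layers. Its projection to the data distributions is compact and misses $p$. So the same sizes are excluded throughout a neighborhood of $p$ in the full simplex.

\paragraph{Part (ii)}
Apply Lemma~\ref{lem:dim} to $(X,Y^1)$ with $N=2^n$. For almost every $p$ this gives $n+m_1\geq2n-2\log_2\frac94>2n-3$.

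Almost every $p$ is strictly positive and satisfies $p(A_1)p(A_2)\neq p(A_3)p(A_4)$ for all pairwise disjoint nonempty sets $A_1,\ldots,A_4$. A product distribution on bits with more than two support points has four points whose probabilities do satisfy such an equation. If the encoders are deterministic, the values of each layer correspond to disjoint sets of inputs. Exactness then implies that $Y^r$ takes at most two values, and that each value of $Y^k$ comes from at most two values of $Y^{k-1}$. Thus $2^n\leq2^{r+1}$.

If the decoders are deterministic, then $X$ is a function of the $m_r$ independent bits of $Y^r$. So $p$ lies in one of finitely many polynomial images of $[0,1]^{m_r}$. These are null unless $m_r\geq2^n-1$.\qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

We show that a very small gap forces a partition of the latent cube into subcubes, and that there are too few such partitions. The halving argument in Step 3 is familiar from communication complexity~\cite{auy}. Step 4 adapts a parity argument from the study of exact coverings~\cite{bff}, and its description of each subcube by a neighbor is modeled on~\cite{mat}.

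Let $N$ be the power of two with $4m\leq N<8m$, so that $4\leq N\leq2^{n-1}$. Put
\[
s=\log_2(4N)\geq4,\qquad \delta=2^{-12s^2},\qquad \eta=2^{-5s^2},\qquad \gamma=\sqrt{24N\delta}.
\]
Then $10m\gamma+6\delta\leq16N^2\sqrt\delta\leq\eta$. Fix $N$ strings of even parity. Let $\mathcal P$ consist of the distributions on them whose first $N-1$ probabilities are within $1/(2N^2)$ of $1/N$. In these coordinates $\mathcal P$ has volume $N^{-2(N-1)}$, and all $N$ probabilities are at least $1/(2N)$.

Suppose that $p\in\mathcal P$ has a representation with gap at most $\delta^2$. By adding constant factors we may assume that it has exactly $m$ bits. Let $\pi(y)=\prod_jp(y_j)$, and relabel the bits so that $b_j\equiv\pi(y_j=1)\leq1/2$.

\paragraph{Step 1: The decoder is nearly deterministic}
Let $D_y(x)=\prod_ip(x_i|y)$, with an arbitrary product if $p(y)=0$. The gap equals $\KL(p(x,y)\|\pi(y)D_y(x))$. By Pinsker's inequality these two distributions are within $\delta$ in total variation, so the second gives odd parity probability at most $\delta$.

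Let $f(y)$ be a mode of $D_y$, and let $\epsilon_i\leq1/2$ be the probability that bit $i$ disagrees with it. Each parity has $D_y$-probability at least
\[
\tfrac12\Big(1-\prod_i(1-2\epsilon_i)\Big)\geq\tfrac12\big(1-D_y(f(y))\big).
\]
It follows that $p(x,y)$ is within $3\delta$ of $\pi(y)\,\mathbb I[f(y)=x]$ in total variation. For each of the $N$ strings $x$, the set $A_x=f^{-1}(x)$ therefore satisfies
\begin{equation}\label{eq:near}
|\pi(A_x)-p(x)|\leq6\delta,\qquad \|p(\cdot|x)-\pi(\cdot|A_x)\|_1\leq12\delta/p(x)\leq\gamma^2 .
\end{equation}

\paragraph{Step 2: Each $A_x$ is nearly a subcube}
Fix $A=A_x$ and a coordinate $j$, and put $\beta=p(y_j=1|x)$. Consider the edges of the cube in direction $j$. Let $w_0$, $w_1$ and $w_*$ be the $\pi(\cdot|A)$-probabilities of the edges that meet $A$ in only their $0$ end, only their $1$ end, and both ends. For a measure $P$, sum $|(1-\beta)P(e,1)-\beta P(e,0)|$ over these edges $e$. Each term vanishes for the product $P=p(\cdot|x)$. Taking $P=\pi(\cdot|A)$ and using Eq.~\ref{eq:near} gives
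\[
w_0\,\beta+w_*\,|\beta-b_j|+w_1(1-\beta)\leq\gamma^2 .
\]

If $b_j<\gamma$, declare $j$ free. Otherwise choose the one of $0,b_j,1$ that is nearest to $\beta$. The other two are at distance at least $\gamma/2$ from $\beta$, so their weights sum to at most $2\gamma$. If the nearest is $0$ or $1$, fix $y_j$ to that value. If it is $b_j$, declare $j$ free. These choices define a subcube $C=C_x$ with $\pi(A\setminus C)\leq2m\gamma$.

Draw $y\sim\pi$ and resample one free coordinate. Membership in $A$ changes with probability at most $\min\{2b_j,\,2(w_0+w_1)\}\leq4\gamma$. If we resample all the free coordinates in turn, it changes with probability at most $4m\gamma$. Considering moves from $A\cap C$ to $C\setminus A$, we obtain
\[
\tfrac12\min\{\pi(A\cap C),\pi(C\setminus A)\}\leq\frac{\pi(A\cap C)\,\pi(C\setminus A)}{\pi(C)}\leq4m\gamma .
\]
Since $\pi(A\cap C)\geq1/(2N)-6\delta-2m\gamma>8m\gamma$, we must have $\pi(C\setminus A)\leq8m\gamma$. Hence
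\[
\pi(A_x\triangle C_x)\leq\eta,\qquad |\pi(C_x)-p(x)|\leq\eta,\qquad \pi(C_x)\geq2^{-s}.
\]

\paragraph{Step 3: The subcubes form a partition}
Two of these subcubes that intersect have an intersection of measure at least $\pi(C_x)\pi(C_{x'})\geq2^{-2s}>2\eta$. The sets $A_x$ are disjoint, so the $C_x$ must be disjoint too. Let $S_x$ and $T_x$ be the sets of coordinates that $C_x$ fixes to $1$ and to $0$. Then $|S_x|\leq s$, and $b_j\geq2^{-s}$ for $j\in S_x$. Disjointness says that
\begin{equation}\label{eq:conflict}
S_x\cap T_{x'}\neq\emptyset\quad\text{or}\quad S_{x'}\cap T_x\neq\emptyset\qquad(x\neq x').
\end{equation}
Remove from each $T_x$ the coordinates that lie in no $S_{x'}$. The subcubes grow and remain disjoint. They leave measure at most $N\eta<2^{-4s^2}$ uncovered, and $|\pi(C_x)-p(x)|\leq N\eta$.

We claim that they cover every point. Identify strings with their sets of ones, and suppose that $U$ is an inclusion-minimal uncovered point. For $i\in U$, let $C_{x(i)}$ contain $U\setminus\{i\}$. Then $S_{x(i)}\subseteq U$ and $T_{x(i)}\cap U=\{i\}$. In particular $b_i\geq2^{-s}$. By Eq.~\ref{eq:conflict}, distinct $i,i'\in U$ satisfy $i'\in S_{x(i)}$ or $i\in S_{x(i')}$. So $\binom{|U|}2\leq s|U|$, and $|U|\leq2s+1$. The subcube $Q=\{y\supseteq U\}$ therefore has measure at least $2^{-s(2s+1)}$.

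Suppose that $k\geq1$ of the $C_x$ meet $Q$. Each of them has $T_x\cap U=\emptyset$, and $S_x\not\subseteq U$ because $U$ is uncovered. By Eq.~\ref{eq:conflict}, for one of them $T_x$ meets the sets $S_{x'}$ of at least $(k-1)/2$ of the others. Shrink $Q$ by fixing to zero all of this $T_x$ and one coordinate of $S_x\setminus U$. The point $U$ stays in $Q$, the measure of $Q$ is multiplied by at least $2^{-s-1}$, and at most $(k-1)/2$ subcubes still meet $Q$. After at most $s$ rounds, $Q$ is uncovered and has measure at least $2^{-3s^2-2s}\geq2^{-4s^2}$. This is a contradiction.

\paragraph{Step 4: There are few partitions}
Suppose that $T_x\neq\emptyset$, and let $F$ be the face on which all coordinates outside $T_x$ equal $1$. Then $C_x\cap F$ is a single point. The function $(-1)^{|y|}$ sums to zero on $F$, and on every subcube of positive dimension. So some other $C_{x'}$ also meets $F$ in a single point. This means that
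\[
T_{x'}\subseteq T_x\subseteq T_{x'}\cup S_{x'} .
\]
The first inclusion is strict, because the two points are different. Thus $T_x$ is the union of a smaller set $T_{x'}$ and a subset of $S_{x'}$.

The partition is consequently determined by listing, for each $x$, the set $S_x$, the pointer $x'$, and that subset of $S_{x'}$. We use $x'=x$ to indicate $T_x=\emptyset$. The number of possible partitions is at most
\[
\big((m+1)^s\,N\,2^s\big)^N\leq2^{s^2N}.
\]

\paragraph{Step 5: Volume}
Round each $b_j$ down to a multiple of $\eta$. There are at most $\eta^{-m}$ outcomes, and each $\pi(C_x)$ changes by at most $m\eta$. So $p$ is within $2N\eta$, in every coordinate, of one of at most $2^{s^2N}\eta^{-m}$ vectors that do not depend on $p$. We have $N-1-m\geq N/2$ and $4N^3\leq2^{s^2}$. The fraction of $\mathcal P$ occupied by such $p$ is therefore at most
\[
2^{s^2N}\eta^{-m}(4N^3\eta)^{N-1}\leq2^{2s^2N}\eta^{N/2}=2^{-s^2N/2}<1 .
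\]
For any other $p\in\mathcal P$, every representation with at most $m$ bits has gap greater than $\delta^2=2^{-24s^2}$. Finally, $s<\log_2(32m)$.\qed

\section{Proof of Theorem~\ref{thm:auto}}\label{app:auto}

We build a bridge for $Z=X$. The proof of Thm.~\ref{thm:model} then gives Eq.~\ref{eq:model}. We start from the intervals used in~\cite{hh}. Regard $x$ as an integer, and put $a_x=2^L\sum_{x'<x}q(x')$. The interval $[a_x,a_{x+1})$ has length at least one. It consists of a left end of length $\lceil a_x\rceil-a_x$, a right end of length $a_{x+1}-\lfloor a_{x+1}\rfloor$, and an interval with integer endpoints between them. Any of these may be empty. The middle part is the disjoint union of its maximal aligned blocks, of which there are at most $2L$.

Let $Y=(G(x),\tau,t_1,\ldots,t_{2L})$. Given $x$, use stick breaking to select among these parts in proportion to length. Here $J=j\geq1$ selects the $j$th block, and $J=0$ selects the two ends together. Independently choose a side, $d=0$ for left or $d=1$ for right, in proportion to the lengths of the ends. Take $d=0$ if both are empty. Store the bit $\tau=d\oplus(x\bmod2)$. This gives property (a).

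If $J\geq1$, let $W$ be the binary expansion of a uniform integer in the selected block. If $J=0$, let $W$ be the binary expansion of the integer $w$ for which $[w,w+1)$ contains the selected end. In both cases $p(w|y)$ is uniform on a subcube. Each unit interval receives probability $2^{-L}$, so $W$ is uniform.

If $w$ lies in a block, conditioning on $W=w$ has the same effect on $Y$ as conditioning on $x$ and $J$, and this leaves a product. Otherwise $[w,w+1)$ consists of the right end of some $x$ and the left end of $x+1$. Then $Y$ has two possible values. Both have $t=0$, and they have the same $\tau$ because
\[
1\oplus(x\bmod2)=0\oplus((x+1)\bmod2).
\]
They differ only in the one bit that distinguishes $G(x)$ from $G(x+1)$. So $p(y|w)$ is again a product, and (b) and (c) hold.

To compute the encoders, note that
\[
\sum_{x'<x}q(x')=\sum_{i:\,x_i=1}q(x_1,\ldots,x_{i-1},0).
\]
Thus $a_x$ and $a_{x+1}=a_x+2^Lq(x)$ can be found from the $n$ conditionals along $x$. The blocks and the stick-breaking probabilities take $O(L)$ further operations. The second encoder reads $x$, $d$ and $J$ from $y$ and repeats the same calculation.\qed

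\end{document}
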